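\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\D{{\mathcal D}}
\def\ind{{\mathbf 1}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\icx{\leq_{\mathrm{icx}}}
\def\etal{{\em et al.}}

\title{Integration of streaming and elastic traffic with general flow sizes: the slow environment is the worst case in the increasing convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider data transfers which share, according to the processor sharing discipline, the capacity left to them by streaming traffic. Transfers arrive as a Poisson process, their sizes have any distribution with finite mean, and they may have a common peak rate. The capacity is a bounded stationary process, independent of the transfers. When the capacity stays above the offered load, we prove that the stationary number of transfers and the duration of a transfer of given size are smaller, in the increasing convex order, than in the slow (quasi-stationary) environment. Nothing is assumed about the dynamics of the capacity. When the mean capacity exceeds the load and the capacity depends positively on its own past, the same variables are larger, in that order, than in the reduced service rate approximation. An example shows that this dependence condition cannot be dropped. The resulting bounds on the mean bit rate are explicit and insensitive to the size distribution, and they do not require the streaming load to be small.
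\end{abstract}

\section{Introduction}

On a link where streaming flows have priority, the capacity available to TCP transfers changes whenever a streaming flow starts or stops. At the flow level, the transfers are usually described by an $M/G/1$ processor sharing queue (see Massouli\'e and Roberts~\cite{MR}). This model is useful for dimensioning because it is insensitive: with a constant capacity $c$ and an offered load $a$, the mean bit rate is $c-a$, whatever the distribution of the flow sizes. Insensitivity is lost when the capacity varies. Exact results are then confined to special cases, such as exponential sizes with an on-off server (N\'u\~nez-Queija~\cite{NQ}).

Two insensitive substitutes are in common use. The Reduced Service Rate (RSR) approximation replaces the capacity by its mean. The slow environment, or quasi-stationary regime, freezes it at a value drawn from its stationary distribution. Delcoigne \etal~\cite{DPR} put forward these two regimes as bounds for an integrated link, and Bonald \etal~\cite{BBP} developed similar bounds for wireless systems. Such comparisons go back to a conjecture of Ross~\cite{Ross} and to the bounds of Rolski~\cite{Ro1,Ro2} for queues with Cox input; see also Chang \etal~\cite{CCP}, B\"auerle and Rolski~\cite{BR}, and Shmalo~\cite{Sh} for recent counterexamples to monotonicity in the speed of the environment. The classical proofs use the fact that the workload is a convex and supermodular function of the input. Under processor sharing, however, the workload determines neither the number of flows nor their durations. To our knowledge, the existing comparisons for these quantities restrict the size distribution, which is taken to be exponential or to have a concave distribution function.

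Antunes \etal~\cite{AFGR} studied the problem by perturbation. For exponential sizes and a small streaming load, they expanded to the second order a mean bit rate defined through the busy period. They evaluated the second order term in fast and slow environments, and left open whether these two regimes bound the performance of the queue. They also pointed to non-exponential sizes and to larger streaming loads as the cases that remained to be treated.

In this paper, we address these three points for the stationary queue. We compare, in the increasing convex order, both the number of flows and the duration of a transfer of given size. The size distribution only needs a finite mean, and flows may have a common peak rate. The slow environment gives an upper bound for \emph{every} bounded stationary capacity that is independent of the transfers and stays above the load. The RSR approximation gives a lower bound when the mean capacity exceeds the load and a positive dependence condition holds. Standard models of streaming traffic satisfy this condition.

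The main step concerns the queue with constant capacity: the marginal cost of interrupting the server is a non-decreasing function of the residual sizes. An induction on the values of the capacity turns this property into the upper bound. Three known ideas are used along the way. The first is the comparison of Markov processes through a relative value function (van Dijk and Puterman~\cite{vDP}). The second is the time change that links processor sharing with branching processes (see Grishechkin~\cite{Gr}). The third is the coupling of four copies of a process to prove convexity (Shaked and Shanthikumar~\cite{SS}).

Section~\ref{model} defines the model and states the main result. Section~\ref{applications} derives bounds on the mean bit rate and discusses the hypotheses and the sharpness of the result. Section~\ref{conclusion} lists the remaining questions. The complete proof is in the Appendix.

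\section{Model description}\label{model}

Elastic flows arrive at the points $(t_i)$ of a Poisson process on $\R$ with rate $\lambda$. Their sizes $(S_i)$ are independent copies of a positive random variable $S$ with finite mean, and the offered load is $a=\lambda\E(S)$. Each flow has a peak rate $r\in(0,\infty]$. When the available capacity is $y$ and $n\geq1$ flows are present, each of them is served at rate
\[
\gamma_y(n)=\min(r,y/n).
\]
The case $r=\infty$ is ordinary processor sharing.

The capacity at time $t$ is denoted by $C(t)$, and $\bar c=\E[C(0)]$. The first assumption below is made throughout. The second one is used only for lower bounds on congestion.
\begin{description}
\item[$(H_1)$] The process $(C(t))$ is stationary, jointly measurable, independent of the elastic flows, and takes its values in a bounded interval $[0,c^*]$.
\item[$(H_2)$] $\Cov(C(0),\Phi)\geq0$ for every bounded measurable function $\Phi$ of $(C(s),s\leq0)$ that is non-decreasing for the pointwise order.
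\end{description}
The model of~\cite{AFGR} corresponds to $r=\infty$, exponential sizes with parameter $\mu$, and $C(t)=1+\varepsilon p(X(t))/\mu$, where $(X(t))$ is a stationary Markov process and $p$ is bounded.

The stationary queue is the increasing limit of the queues started empty at time $-t$, as $t\to\infty$ (see Lemma~\ref{mono}). Let $L$ be its number of flows at time $0$. Let $T(x)$ be the duration of an additional flow of size $x$ arriving at time $0$. Since arrivals are Poisson, $T(x)$ is distributed as the duration of a typical transfer of size $x$. We only consider sizes $x>0$ such that $\P(S\geq x)>0$, which covers almost every flow.

When the capacity is a constant $c>a$, these variables are denoted by $L_c$ and $T_c(x)$. It is classical (Cohen~\cite{Co}, Kelly~\cite{Ke}) that
\begin{equation}\label{const}
\P(L_c=n)=\P(L_c=0)\prod_{j=1}^n\frac{a}{\min(jr,c)},\qquad
\E[T_c(x)]=\frac{x\,\ell(c)}{a},
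\end{equation}
where $\ell(c)=\E(L_c)$. The RSR approximation is given by $L_{\bar c}$ and $T_{\bar c}(x)$. The slow environment is given by $L_{C(0)}$ and $T_{C(0)}(x)$, for which the capacity equals $C(0)$ at all times.

For random variables with values in $[0,\infty]$, the relation $Y\icx Y'$ means that $\E[\varphi(Y)]\leq\E[\varphi(Y')]$ for every non-decreasing convex function $\varphi$ on $\R_+$, infinite expectations being allowed. It is enough to check this for $\varphi(t)=(t-z)^+$, $z\geq0$.

\begin{theo}\label{main}
Assume $(H_1)$. Let $r\in(0,\infty]$, let $S$ have any distribution with finite mean, and let $x>0$ satisfy $\P(S\geq x)>0$.
\begin{enumerate}
\item[(i)] If $C(0)>a$ almost surely, then
\[
L\icx L_{C(0)}\qquad\text{and}\qquad T(x)\icx T_{C(0)}(x).
\]
\item[(ii)] If $\bar c>a$ and $(H_2)$ holds, then
\[
L_{\bar c}\icx L\qquad\text{and}\qquad T_{\bar c}(x)\icx T(x).
\]
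\end{enumerate}
\end{theo}

Part (ii) allows periods of overload, and even periods without service.

\section{Applications}\label{applications}

Define the mean bit rate of transfers of size $x$ by $d(x)=x/\E[T(x)]$. This is a stationary quantity. It agrees with the busy period ratio of~\cite{AFGR} when $C\equiv1$ and $r=\infty$, but not in general.

\begin{prop}\label{rate}
The mean bit rate satisfies
\begin{equation}\label{eqrate}
\frac{a}{\E[\ell(C(0))]}\ \leq\ d(x)\ \leq\ \frac{a}{\ell(\bar c)},
\end{equation}
where the left inequality holds under the hypotheses of Theorem~\ref{main}(i), and the right one under those of Theorem~\ref{main}(ii). For $r=\infty$, these inequalities read
\[
\left(\E\left[\frac1{C(0)-a}\right]\right)^{-1}\leq d(x)\leq\bar c-a.
\]
If $r=\infty$, $(H_2)$ holds, and $C(0)\geq a+\delta$ for some constant $\delta>0$, then
\begin{equation}\label{gap}
0\leq(\bar c-a)-d(x)\leq\Var[C(0)]/\delta.
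\end{equation}
\end{prop}

\begin{proof}
Take means in Theorem~\ref{main} and use~\eqref{const}. For $r=\infty$, one has $\ell(c)=a/(c-a)$. To obtain~\eqref{gap}, put $Y=C(0)-a$, $y=\E(Y)$ and $v=\Var(Y)$. Then
\[
\E\left(\frac1Y\right)=\frac1y+\frac1{y^2}\,\E\left(\frac{(Y-y)^2}{Y}\right)\leq\frac1y\left(1+\frac v{y\delta}\right),
\]
so that $1/\E(1/Y)\geq y-v/\delta$.
\end{proof}

The bounds~\eqref{eqrate} depend only on $a$, $r$ and the distribution of $C(0)$. When $C(t)=1+\varepsilon p(X(t))/\mu$, the right hand side of~\eqref{gap} is $\varepsilon^2\Var[p(X(0))]/(\mu^2\delta)$. Under the hypotheses of~\eqref{gap}, the error of the RSR approximation is therefore of the second order and of known sign, uniformly in the size distribution and in the speed of the environment.

\subsection{Tails and higher moments}

Assume that $C(0)>a$ almost surely. By Theorem~\ref{main}(i), all moments of order at least one and all positive exponential moments of $L$ and $T(x)$ are at most their values in the slow environment. Integration in $x$ gives the same for the duration of a typical transfer. For $r=\infty$ and $\rho=a/C(0)$, we obtain in particular, for every integer $n\geq0$,
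\[
\P(L>n)\leq\E[(L-n)^+]\leq\E\left[\frac{\rho^{\,n+1}}{1-\rho}\right].
\]

\subsection{Positively dependent environments}

\begin{prop}
Assumption $(H_2)$ holds in the two following cases.
\begin{enumerate}
\item[(a)] $C(t)=h(X_1(t),\ldots,X_k(t))$, where $h$ is non-increasing in each variable and the $X_j$ are independent stationary birth and death or Ornstein--Uhlenbeck processes.
\item[(b)] $C(t)$ is a non-increasing function of the total rate of the active streaming flows, where these flows arrive as a Poisson process and carry i.i.d.\ pairs (rate, duration) with any distribution.
\end{enumerate}
\end{prop}

\begin{proof}
In case (a), each $X_j$ is reversible, and two copies of it cannot cross without meeting. The pasts corresponding to two ordered values of $X_j(0)$ can thus be coupled so as to stay ordered. Hence $\E[\Phi\mid X_1(0),\ldots,X_k(0)]$ and $C(0)$ are non-increasing functions of the same independent variables, and Harris' inequality applies. In case (b), $\Phi$ and $C(0)$ are bounded non-increasing functions of the same Poisson process. Such functions have a non-negative covariance~\cite[Theorem~20.4]{LP}.
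\end{proof}

Case (a) includes the Markovian Erlang model of streaming traffic with admission control, and superpositions of Markovian on-off sources.

\medskip\noindent{\bf Remark.} Theorem~\ref{main}(ii) is false without $(H_2)$, even for the means. Take $r=\infty$ and $S\equiv1$. Let $C$ alternate between $2$ and $0$ on intervals of length $1/2$, with a uniform phase, so that $\bar c=1$. An isolated flow lasts $1$ if it arrives when $C=2$, and $3/4$ on average otherwise. For $\lambda<1$, the mean of $T(1)$ is finite, by comparison with an $M/D/1$ busy period, because $\int_s^tC\geq t-s-1/2$. Thinning the arrivals and using dominated convergence gives $\E[T(1)]\to7/8$ as $\lambda\to0$. On the other hand, $\E[T_{\bar c}(1)]=1/(1-\lambda)>1$.

\subsection{Slow environments}

Let $L^\alpha$ and $T^\alpha(x)$ correspond to the capacity $(C(\alpha t))$, where $\alpha>0$. The next result shows that no smaller upper bound can hold for all speeds $\alpha$.

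\begin{prop}
Assume that, almost surely, $C(0)>a$ and $C$ is continuous at $0$. For every non-decreasing convex function $\varphi$,
\[
\sup_{\alpha>0}\E[\varphi(L^\alpha)]=\lim_{\alpha\to0}\E[\varphi(L^\alpha)]=\E[\varphi(L_{C(0)})],
\]
and the same holds for $T^\alpha(x)$ and $T_{C(0)}(x)$.
\end{prop}

\begin{proof}
We have $C(\alpha t)\leq\sup\{C(s):|s|\leq\alpha|t|\}$, and the right hand side decreases to $C(0)$ as $\alpha\downarrow0$. Lemma~\ref{mono} gives $\liminf L^\alpha\geq L_{C(0)}$ and $\liminf T^\alpha(x)\geq T_{C(0)}(x)$ almost surely. Fatou's lemma and Theorem~\ref{main}(i) complete the proof.
\end{proof}

\section{Conclusion}\label{conclusion}

Under $(H_1)$, and as long as the capacity stays above the elastic load, it is safe to dimension a link as if the streaming traffic were frozen. This is true for every increasing convex criterion on the number of flows or on their durations, whatever the flow sizes and the dynamics of the streaming traffic. Under $(H_2)$, the RSR approximation errs on the optimistic side for the same criteria.

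Several questions are not settled here. We give no upper bound when temporary overload is possible. We do not treat streaming flows that react to the elastic traffic. We also do not know whether, for birth and death environments and general sizes, performance is monotone in the speed $\alpha$.

\appendix
\section{Appendix: Proof of Theorem~\ref{main}}

\subsection{Construction and reductions}\label{reductions}

Consider deterministic data: locally finite arrival times $(t_i)$, sizes $s_i\geq0$, and a bounded measurable capacity $c(\cdot)\geq0$. Set $\gamma_y(0)=\gamma_y(1)$ and $\gamma_y(\infty)=0$. For a family $e=(e_i)$ with $e_i\in[t_i,\infty]$, let
\[
L^e(t)=\#\{i:t_i\leq t<e_i\},\qquad
\Gamma(e)_i=\inf\left\{t\geq t_i:\int_{t_i}^t\gamma_{c(v)}(L^e(v))\,dv\geq s_i\right\}.
\]
The departure times are defined as the smallest fixed point of $\Gamma$. If only finitely many flows of positive size arrive before time $0$, the fixed point is unique and is the usual queue, built from one event to the next.

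\begin{lem}\label{mono}
The smallest fixed point exists. The departure times, and the residual sizes and number of flows at any given time, are non-decreasing in $(s_i)$ and non-increasing in $c(\cdot)$. If $s_i^n\uparrow s_i$ for all $i$ and $c^n\downarrow c$ pointwise, these quantities increase to their values for the limiting data.
\end{lem}

\begin{proof}
For $t\geq t_i$, we have $t<\Gamma(e)_i$ if and only if the integral above is strictly less than $s_i$. If $e^n\uparrow e$, then $L^{e^n}\uparrow L^e$ pointwise. Hence $\Gamma$ is non-decreasing in $(e,(s_i),-c)$ and, by dominated convergence, commutes with increasing limits of this triple. The iterates of $\Gamma$ started from $e=(t_i)$ thus increase to the smallest fixed point. Each iterate is monotone and continuous from below in $((s_i),-c)$, and so is their supremum. The other statements follow, since the residual size of flow $i$ at time $t\geq t_i$ is $(s_i-\int_{t_i}^t\gamma_{c(v)}(L^e(v))\,dv)^+$.
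\end{proof}

Applied to the sizes $S_i\ind_{\{t_i\geq-t\}}$, the lemma identifies the smallest fixed point with the stationary queue of Section~\ref{model}.

From now on, $\varphi(t)=(t-z)^+$ for a fixed $z\geq0$. Let $(U_i)$ be independent uniform variables on $(0,1)$. For $n\geq x$, put $S_i^n=\min(S_i,x)$ if $U_i<1/n$, and $S_i^n=\min(S_i,n)$ otherwise. Then $S_i^n\uparrow S_i$, and the hypotheses of the theorem hold for these sizes. By Lemma~\ref{mono} and monotone convergence on both sides of each inequality, we may therefore assume that
\[
S\leq b\ \text{ for some constant }b,\qquad q:=\P(S=x)>0.
\]

To treat $L$ and $T(x)$ together, we measure the ages of the flows with an independent Poisson clock of rate $\theta$, whose points are called \emph{ticks}. A \emph{state} $\xi$ is a finite family of flows. Each flow is described by its initial size $s\leq b$, its residual size in $(0,s]$, and a counter $k$, which is the number of ticks since its arrival. We use the following notation.
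\begin{itemize}
\item $|\xi|$ is the number of flows, and $W(\xi)$ is the sum of their residual sizes.
\item $\xi\leq\xi'$ if $\xi$ is obtained from $\xi'$ by deleting flows and reducing residual sizes.
\item $\xi^u$ is the state after each flow has been offered $u$ units of service.
\item A \emph{mark} $m$ is either a tick or the size of an arriving flow, and $\xi\oplus m$ is the state just after it. A tick adds one to all counters, and a new flow has counter $0$.
\end{itemize}
The marks form a Poisson process with intensity $dt\,\Lambda(dm)$, where $\Lambda$ has mass $\eta=\lambda+\theta$. For a function $H$ of the state, set
\[
\D H(\xi)=\int[H(\xi\oplus m)-H(\xi)]\,\Lambda(dm).
\]
We consider two cases.
\begin{description}
\item[Case L.] $\theta=0$, $f=\varphi$, $g=0$, and $M(\xi)=|\xi|$.
\item[Case T.] $\theta>0$, $f=0$, $g(k)=\varphi(k/\theta)$, and $M(\xi)$ is the number of flows of initial size $x$.
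\end{description}
With sums extending over the flows of $\xi$ of initial size $x$, define
\[
P(\xi)=\sum g(k),\qquad
F(\xi)=f(|\xi|)+\D P(\xi)=f(|\xi|)+\theta\sum[g(k+1)-g(k)].
\]
The function $F$ is non-decreasing, and $0\leq F\leq M$.

Let $\xi[C]$ be the state at time $0$ of the stationary queue with capacity $C$. If it has infinitely many flows, $F$, $M$ and $W$ are defined by the same formulas. In Case L, $\E F(\xi[C])=\E\varphi(L)$. In Case T, let $(\Pi(t))$ be a Poisson process of rate $\theta$, independent of $T(x)$. The Mecke formula~\cite[Theorem~4.1]{LP} and stationarity give $\E M(\xi[C])=\lambda q\,\E T(x)$ and
\begin{align}
\E F(\xi[C])&=\lambda q\int_0^\infty\P(T(x)>t)\,\theta\,\E[g(\Pi(t)+1)-g(\Pi(t))]\,dt\notag\\
&=\lambda q\,\E\varphi\big(\Pi(T(x))/\theta\big).\label{mecke}
\end{align}
If $\E T(x)<\infty$, the last expectation differs from $\E\varphi(T(x))$ by at most $(\E T(x)/\theta)^{1/2}$, because $\varphi$ is $1$-Lipschitz. For queues with finite $\E T(x)$, it is thus enough to compare the values of $\E F$ for each $\theta$, and then let $\theta\to\infty$.

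\subsection{The queue with constant capacity}

Fix a constant $c>a$. The letter $K$ denotes constants that do not depend on the state.

\begin{lem}\label{moments}
Consider a queue started from $\xi$ and fed by the Poisson marks. Suppose that, when $n\geq1$ flows are present, they are served at a common adapted rate which is at least $\gamma_c(n)$. Let $\tau$ be the first time at which it is empty, and $A$ the number of marks up to $\tau$. For every $\kappa\geq1$,
\[
\E[(\tau+A)^\kappa]\leq K_\kappa(1+W(\xi))^\kappa.
\]
\end{lem}

\begin{proof}
Put $w_0=bc/r$. Above $w_0$, the workload is drained at rate at least $c$. The time to reach $[0,w_0]$ is thus at most the busy period, with initial work $W(\xi)$, of a stable $M/G/1$ queue with bounded sizes. The moment of order $\kappa$ of this busy period is $O((1+W(\xi))^\kappa)$. From $[0,w_0]$, the queue empties within time $w_0/\min(r,c)$, unless a flow arrives first. In that case, the workload just after the arrival is at most $w_0+b$, and the argument starts again. The number of attempts is dominated by a geometric variable, which gives the bound for $\tau$. The bound for $A$ follows from the Burkholder--Davis--Gundy inequality.
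\end{proof}

In particular, the queue with capacity $c$ is regenerative, and $|\xi[c]|$ and $T_c(x)$ have moments of all orders. Let $(\xi(t))$ denote this queue, and define
\[
J(c)=\E F(\xi[c]),\qquad
V(\xi)=\E_\xi\int_0^\tau[F(\xi(t))-J(c)]\,dt,\qquad
G=F-J(c)+\D V.
\]
Thus $V$ is the relative value function of the cost $F$. Since $F(\xi(t))\leq M(\xi)+A$ up to $\tau$, Lemma~\ref{moments} gives
\begin{equation}\label{growth}
|V(\xi)|\leq K(1+W(\xi)+M(\xi))^2.
\end{equation}
Hence $V$, $\D V$ and $G$ are $O((1+|\xi|)^2)$. Finally, put
\[
\psi(n)=\max(1/r,n/c),\qquad
\beta_c(y,\xi)=\left(1-\frac{\gamma_y(|\xi|)}{\gamma_c(|\xi|)}\right)G(\xi).
\]
The function $\psi$ is non-decreasing and convex on $\{0,1,\ldots\}$, and $\psi(n)=1/\gamma_c(n)$ for $n\geq1$.

\begin{lem}\label{value}
\begin{enumerate}
\item[(a)] $G(\emptyset)=0$, and $V(\xi)-V(\xi^u)=\int_0^u\psi(|\xi^v|)\,G(\xi^v)\,dv$ for all $u\geq0$.
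\item[(b)] If $(\xi(t))$ is the queue with a deterministic bounded capacity $y(\cdot)$, started from any state, then
\[
V(\xi(t))-\int_0^t\big[J(c)-F(\xi(v))+\beta_c(y(v),\xi(v))\big]\,dv
\]
is a martingale.
\item[(c)] $V$ is non-decreasing.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For a busy period started by one flow, the regenerative formula reads $J(c)(1/\lambda+\E\tau)=\E\int_0^\tau F(\xi(t))\,dt$. This says that $\D V(\emptyset)=J(c)$, that is, $G(\emptyset)=0$.

Let $(\zeta(t))$ be the trajectory from $\xi$ in the absence of marks. For $t$ up to its emptying time, conditioning on the first mark gives
\[
V(\xi)=\int_0^te^{-\eta v}(G+\eta V)(\zeta(v))\,dv+e^{-\eta t}V(\zeta(t)).
\]
Hence $V(\zeta(t))$ is absolutely continuous, with derivative $-G(\zeta(t))$. Giving $du$ units of service to each of $n\geq1$ flows takes time $\psi(n)\,du$, and the formula follows.

(b) By (a), the derivative of $V(\xi(t))$ between marks is $-(\gamma_{y(t)}/\gamma_c)\,G$. Its jumps are compensated at rate $\D V=J(c)-F+G$. Integrability follows from~\eqref{growth}.

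(c) Start two queues with capacity $c$ from $\xi\leq\xi'$, with the same marks. They stay ordered by Lemma~\ref{mono}, so both are empty at the emptying time $\tau'$ of the second. We have $\beta_c(c,\cdot)=0$, and Lemma~\ref{moments} justifies optional stopping in (b). Therefore
\[
V(\xi')-V(\xi)=\E\int_0^{\tau'}[F(\xi'(t))-F(\xi(t))]\,dt\geq0.\qedhere
\]
\end{proof}

By (b), $G(\xi)=\beta_c(0,\xi)$ is the cost per unit time of interrupting the server in state $\xi$.

\subsection{Monotonicity of the cost of an interruption}

\begin{prop}\label{key}
The function $G$ is non-decreasing and non-negative.
\end{prop}

\begin{proof}
Put $\widetilde V=V+P$, so that $G(\xi)=f(|\xi|)-J(c)+\D\widetilde V(\xi)$. Since $G(\emptyset)=0$, it is enough to prove that, for $\xi\leq\xi'$ and every mark $m$,
\begin{equation}\label{super}
\widetilde V(\xi'\oplus m)-\widetilde V(\xi')-\widetilde V(\xi\oplus m)+\widetilde V(\xi)\geq0.
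\end{equation}

\emph{Step 1: supermodular quadruples.}
Call $(z_0,z_1,z_2,z_3)$ \emph{supermodular} if
\[
0\leq z_0\leq\min(z_1,z_2)\quad\text{and}\quad z_3\geq z_1+z_2-z_0.
\]
This property is preserved by sums, and by applying a non-negative, non-decreasing convex function to each coordinate. It is also preserved by coordinatewise products, because
\[
y_3z_3\geq y_0z_3+(y_1-y_0)z_3+(y_2-y_0)z_3\geq y_1z_1+y_2z_2-y_0z_0.
\]
In the last inequality, the three occurrences of $z_3$ are bounded below by $z_1+z_2-z_0$, $z_1$ and $z_2$ respectively.

\emph{Step 2: four coupled queues.}
We construct processes $\xi_0(u),\ldots,\xi_3(u)$, started from $\xi$, $\xi'$, $\xi\oplus m$ and $\xi'\oplus m$ respectively. The parameter $u$ measures service rather than time: in every queue, every residual size decreases at unit rate. Let $n_j=|\xi_j(u)|$, and set
\[
\psi_j=\psi(n_j)\ \text{ for }j=0,1,2,\qquad\psi_3=\psi_1+\psi_2-\psi_0.
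\]
There are three streams of marks, each with intensity $du\,\Lambda(dm)$ multiplied by a factor:
\begin{itemize}
\item with factor $\psi_0$, marks given to all four queues;
\item with factor $\psi_1-\psi_0$, marks given to queues 1 and 3;
\item with factor $\psi_2-\psi_0$, marks given to queues 2 and 3.
\end{itemize}
Queue $j$ thus receives marks with intensity $\psi_j\,du\,\Lambda(dm)$.

Identify each flow of $\xi$ with the flow of $\xi'$ from which it is obtained. Such a flow leaves queues 0 and 2 together, and it leaves queues 1 and 3 together, no earlier. Any other flow leaves all its queues at once. Until its last departure, the vector indicating which queues contain a given flow is therefore one of
\begin{equation}\label{vectors}
(1,1,1,1),\qquad(0,1,0,1),\qquad(0,0,1,1).
\end{equation}
It follows that $n_0\leq\min(n_1,n_2)$ and $n_3=n_1+n_2-n_0$. The three factors are thus non-negative, and $(n_j)$ and $(\psi_j)$ are supermodular. By convexity of $\psi$,
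\begin{equation}\label{faster}
\max(\psi_0,\psi_1,\psi_2)\leq\psi_3\leq\psi(n_3).
\end{equation}
The intensities grow at most linearly in $n_3$, so there is no explosion.

Let $\sigma$ be the first $u$ for which $n_3=0$. All four queues are then empty. Before $\sigma$ we have $\psi_3\geq\psi(1)>0$. In the time scale $t=\int_0^u\psi_3$, queue 3 is fed by Poisson marks with intensity $dt\,\Lambda(dm)$, and it serves each flow at rate $1/\psi_3\geq\gamma_c(n_3)$. By Lemma~\ref{moments}, $\sigma$ is finite, and both $\int_0^\sigma\psi_3\,du$ and the total number of marks up to $\sigma$ have moments of all orders. Together with~\eqref{growth} and~\eqref{faster}, this justifies the compensation formulas below.

\emph{Step 3: the values of the four initial states.}
By Lemma~\ref{value}(a), the derivative of $V(\xi_j(u))$ between marks is $-\psi(n_j)G(\xi_j(u))$. Its jumps are compensated at rate $\psi_j\D V(\xi_j(u))$. As $V(\xi_j(\sigma))=0$, we obtain
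\[
V(\xi_j(0))=\E\int_0^\sigma\Big(\psi_j\,[F(\xi_j(u))-J(c)]+[\psi(n_j)-\psi_j]\,G(\xi_j(u))\Big)\,du.
\]
The second term of the integrand vanishes for $j\leq2$. For $j=3$, it is non-negative for almost every $u$. Indeed, $V$ does not increase between marks by Lemma~\ref{value}(c), so $G(\xi_3(u))\geq0$ for almost every $u$ by Lemma~\ref{value}(a), and~\eqref{faster} applies.

For a flow $i$ of initial size $x$, let $k_{ij}$ be its counter when it leaves queue $j$, with $k_{ij}=0$ if it never belongs to that queue. Since $g(0)=0$, compensation of the ticks gives
\[
P(\xi_j(0))+\E\int_0^\sigma\psi_j\,\D P(\xi_j(u))\,du=\E\sum_ig(k_{ij}).
\]
Consequently,
\begin{equation}\label{four}
\widetilde V(\xi_j(0))\geq\E\left[\int_0^\sigma\psi_jf(n_j)\,du+\sum_ig(k_{ij})-J(c)\int_0^\sigma\psi_j\,du\right],
\end{equation}
with equality for $j=0,1,2$.

\emph{Step 4: comparison.}
Add the relations~\eqref{four} for $j=0,3$ and subtract those for $j=1,2$. The terms in $J(c)$ cancel, by the choice of $\psi_3$. By Step 1, $(\psi_jf(n_j))$ is supermodular for every $u$.

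The vector indicating which queues receive a given tick is one of~\eqref{vectors}. This includes the initial mark $m$, if it is a tick. At each tick, the vector of counters of flow $i$ increases by the product of this vector and the vector indicating which queues contain the flow. Before any tick, the vector of counters is a non-negative multiple of one of~\eqref{vectors}. Hence $(k_{ij})_j$ is supermodular, and so is $(g(k_{ij}))_j$. This proves~\eqref{super}.
\end{proof}

For $n\geq1$, the ratio $\gamma_y(n)/\gamma_c(n)$ equals $\min(rn,y)/\min(rn,c)$. If $y\leq c$, it is at most $1$ and non-increasing in $n$. If $y\geq c$, it is at least $1$ and non-decreasing in $n$. Proposition~\ref{key} therefore shows that
\begin{equation}\label{sign}
\beta_c(y,\cdot)\ \text{ is non-decreasing if }y\leq c,\ \text{ and non-increasing if }y\geq c.
\end{equation}

\subsection{The upper bound}

The capacities $2^{-n}\lceil2^nC(t)\rceil$ are stationary and decrease to $C(t)$. By Lemma~\ref{mono}, we may thus assume that $C(0)$ almost surely takes one of finitely many values $c_0>c_1>\cdots>c_N>a$. Other values are then taken only on a null set of times, which does not affect the queue.

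Let $C'$ be any capacity that satisfies $(H_1)$ and is at least $c_N$. Then $\xi[C']\leq\xi[c_N]$, so $V(\xi[C'])$ and $G(\xi[C'])$ are integrable. Apply Lemma~\ref{value}(b) conditionally on $C'$ and on the state at time $0$. By stationarity, for every $c>a$,
\begin{equation}\label{identity}
\E F(\xi[C'])=J(c)+\E\,\beta_c(C'(0),\xi[C']).
\end{equation}

Put $C_i(t)=\max(C(t),c_i)$, and build all queues with the same marks. For $0\leq i<N$, Lemma~\ref{mono} gives
\[
\xi[C_i]\leq\xi[C_{i+1}]\leq\xi[c_{i+1}].
\]
Use~\eqref{identity} for $C_i$ and for $C_{i+1}$, with the \emph{same} constant $c=c_i$:
\[
\E F(\xi[C_{i+1}])-\E F(\xi[C_i])
=\E\big[\beta_{c_i}(C_{i+1}(0),\xi[C_{i+1}])-\beta_{c_i}(C_i(0),\xi[C_i])\big].
\]
There are two possibilities for the difference on the right hand side.
\begin{itemize}
\item If $C(0)\geq c_i$, then $C_i(0)=C_{i+1}(0)\geq c_i$. The difference is non-positive by~\eqref{sign}.
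\item If $C(0)\leq c_{i+1}$, then $C_i(0)=c_i$ and $C_{i+1}(0)=c_{i+1}$. The second term vanishes, and by~\eqref{sign} the first one is at most $\beta_{c_i}(c_{i+1},\xi[c_{i+1}])$.
\end{itemize}
The last variable is independent of $C$. By~\eqref{identity} with $C'\equiv c_{i+1}$, its mean is $J(c_{i+1})-J(c_i)$. Therefore
\[
\E F(\xi[C_{i+1}])-\E F(\xi[C_i])\leq\P(C(0)\leq c_{i+1})\,[J(c_{i+1})-J(c_i)].
\]
Since $\xi[C_0]=\xi[c_0]$ and $\xi[C_N]=\xi[C]$, summation over $i$ yields
\[
\E F(\xi[C])\leq\E\,J(C(0)).
\]
In Case L, this is $\E\varphi(L)\leq\E\varphi(L_{C(0)})$. In Case T, the durations involved are at most $T_{c_N}(x)$, which is integrable. Letting $\theta\to\infty$ in~\eqref{mecke} gives $\E\varphi(T(x))\leq\E\varphi(T_{C(0)}(x))$. Part (i) is proved.

\subsection{The lower bound}

We now take $c=\bar c$ in the definitions of $V$ and $G$. There is nothing to prove if $\E L=\infty$ in Case L, or if $\E T(x)=\infty$ in Case T. We assume that the relevant mean is finite. As $V(\xi[C])$ need not be integrable, we work over a finite time interval.

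Let $\xi^{(t)}$ be the state at time $0$ of the queue with capacity $C$ started empty at time $-t$. Then $\xi^{(t)}\leq\xi[C]$. By Lemma~\ref{value}(b) and the stationarity of $C$,
\begin{equation}\label{transient}
\E V(\xi^{(t)})=\int_0^t\Big(J(\bar c)-\E F(\xi^{(v)})+\E\,\beta_{\bar c}(C(0),\xi^{(v)})\Big)\,dv.
\end{equation}
Let $H(\xi)=G(\xi)\ind_{\{|\xi|>\bar c/r\}}$, which is non-decreasing by Proposition~\ref{key}. For every $y\geq0$,
\[
\beta_{\bar c}(y,\xi)\geq(1-y/\bar c)\,H(\xi).
\]
Indeed, $G\geq0$, and the ratio $\min(rn,y)/\min(rn,\bar c)$ is at most $y/\bar c$ if $rn>\bar c$, and at most $1$ otherwise. By Lemma~\ref{mono} and~\eqref{growth}, $\E[H(\xi^{(v)})\mid C]$ is a bounded non-increasing function of $(C(s),s\leq0)$. Assumption $(H_2)$ then shows that the last expectation in~\eqref{transient} is non-negative. Hence
\begin{equation}\label{linear}
J(\bar c)-\E F(\xi[C])\leq\E V(\xi^{(t)})/t.
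\end{equation}

It remains to show that the right hand side tends to $0$. We first check that $Y=(W+M)(\xi[C])$ is integrable. In Case L, $Y\leq(1+b)L$. In Case T, $\E M(\xi[C])=\lambda q\,\E T(x)<\infty$. Moreover, while the additional flow receives its $x$ units of service, a flow with residual size $w$ receives $\min(w,x)\geq wx/b$ units. Thus $xW(\xi[C])/b\leq c^*T(x)$.

Let $Y_t=(W+M)(\xi^{(t)})$, and let $A_t$ be the number of arrivals in $[-t,0]$. Then $Y_t\leq\min(Y,(1+b)A_t)$, so that
\[
\frac{\E(Y_t^2)}t\leq\E\left[Y\min\left(\frac Yt,\,2\lambda(1+b)\right)\right]
+\frac{(1+b)^2}t\,\E\big[A_t^2\ind_{\{A_t>2\lambda t\}}\big].
\]
As $t\to\infty$, the first term tends to $0$ by dominated convergence, and the second by the exponential bound on Poisson tails. By~\eqref{growth} and~\eqref{linear}, we conclude that $J(\bar c)\leq\E F(\xi[C])$.

In Case L, this is $\E\varphi(L_{\bar c})\leq\E\varphi(L)$. In Case T, letting $\theta\to\infty$ in~\eqref{mecke} gives $\E\varphi(T_{\bar c}(x))\leq\E\varphi(T(x))$. Part (ii) is proved.\qed

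\end{document}
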